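\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\R^n}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sx}{\mathrm{x}}
\newcommand{\su}{\mathrm{u}}
\newcommand{\sv}{\mathrm{v}}
\newcommand{\sd}{\mathrm{d}}
\newcommand{\sU}{\mathrm{U}}
\newcommand{\sD}{\mathrm{D}}
\newcommand{\ep}{\varepsilon}

\title{A Short Proof of the Viscosity Characterization of the Generalized Reach-Avoid Value Function}
\author{Claude}
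\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short, self-contained proof of a theorem of Hirsch, Sharpless, Lee, and Herbert: the value function of the finite-horizon generalized reach-avoid (GRA) task is the unique viscosity solution of a double-obstacle Hamilton-Jacobi terminal value problem.
The hypotheses are the original ones.
The input sets are compact, and the dynamics are continuous over the time interval considered, locally Lipschitz in the state, and of linear growth.
The target, constraint, and terminal functions are continuous but may be unbounded.
Our starting point is that, over a short time, the target and the constraint act on the score as a clamp, and a clamp with constant thresholds can be pulled out of the game.
This gives the viscosity inequalities without approximating the data and without a case analysis.
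Uniqueness follows from a comparison argument with one barrier and one limit, and continuity of the value function comes out as a consequence.
\end{abstract}

\section{Introduction}
Hamilton-Jacobi reachability (HJR) settles questions of safety and goal attainment by solving differential games \cite{mitchell,margellos,fisac}.
A controller and a disturbance compete over a score assigned to the trajectory, and the sign of the resulting value indicates who wins.
What makes this approach computational is a theorem identifying the value function with the unique viscosity solution of a Hamilton-Jacobi terminal value problem (HJ-TVP).
The model for such theorems is \cite{evans}.
Versions for maximum-cost problems appear in \cite{barron-ishii,barron}, and versions for reach-avoid games in \cite{margellos,fisac}.

Hirsch, Sharpless, Lee, and Herbert \cite{gra} recently brought the five standard tasks of HJR under one formulation, the generalized reach-avoid (GRA) task.
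Here the controller wins if, with no earlier violation of a constraint, it either enters a target no later than time $T$ or lies in a terminal set at time $T$.
Their Theorem 3 characterizes the value function of this task by an HJ-TVP.
It allows unbounded continuous data and locally Lipschitz dynamics of linear growth, and it asserts uniqueness with no growth condition on the solution.
The proof in \cite{gra} has three parts:
\begin{enumerate}
\item[(I)] \textbf{Continuity:} the value function is shown to be continuous by a compactness argument in the space of trajectories.
\item[(II)] \textbf{Existence:} the reach-avoid theorem of \cite{fisac} is extended from Lipschitz to continuous data by approximation, and the GRA task is then approximated by reach-avoid tasks.
\item[(III)] \textbf{Uniqueness:} a comparison principle is proved on cones, following \cite{ishii,bardi,fialho}, and is then propagated by induction over time.
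\end{enumerate}
The authors of \cite{gra} also indicate a second route to (II), which is to establish a dynamic programming principle and redo the argument of \cite{fisac}.
That argument, like the one in \cite{margellos}, works with a continuous value function and splits into cases according to which term of the equation fails.
Three questions suggest themselves:
\begin{itemize}
\item Can the target and the constraint be separated from the game, so that existence needs neither approximations nor cases?
\item Can uniqueness be obtained on the whole time interval at once?
\item Can the separate proof of continuity be dropped?
\end{itemize}

We answer each of them affirmatively.
The organizing device is the map $\Pi(a,b,c)=\min\{a,\max\{b,c\}\}$, which we call the clamp.
Both the PDE and its terminal condition are written with $\Pi$.
Moreover, the score of a trajectory at one time lies between two clamps of its score at a later time, and the thresholds of these clamps do not depend on what the players do.
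The obstacles can therefore be carried through the game and the test-function argument as constants.

The tools we combine with this observation are classical.
Splicing strategies and answering a control pointwise come from Evans and Souganidis \cite{evans}, and our two one-step bounds have the form of the stability conditions of Krasovskii and Subbotin \cite{krasovskii}.
Working with semi-continuous envelopes, and recovering continuity from comparison, is the method of Barles and Perthame \cite{barles-perthame}; see also the weak dynamic programming principles of \cite{bouchard,bayraktar}.
Doubling of variables is due to Crandall and Lions \cite{crandall-lions}.
Barriers, and penalties chosen to be super-solutions of the doubled equation, are standard refinements of it \cite{ishii,cil,barles}.
The results proved here are those of \cite{gra}, and our contribution is the shorter route to them.

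\medskip
\noindent\textbf{Primary contributions:}
\begin{itemize}
\item We prove Theorem 3 of \cite{gra} under its original hypotheses, namely Assumptions \ref{as:compact} and \ref{as:regular} and continuity of the dynamics on the time interval considered (Theorem \ref{thm:main}).
We use no outside result on games or viscosity solutions.
The only background needed is the existence and uniqueness of trajectories and Gr\"onwall's inequality.
\item We give a short proof of the comparison principle, Theorem 2 of \cite{gra}, again under its original continuity and Lipschitz hypotheses on the Hamiltonian (Theorem \ref{thm:comparison}).
\end{itemize}

\medskip
\noindent\textbf{Content of each section:}
Section \ref{sec:setup} describes the system and the game.
Section \ref{sec:gra} recalls the GRA task and relates it to the clamp.
Section \ref{sec:results} states the remaining results, derives the main theorem from them, and compares the argument with the earlier one.
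The proofs of the lemmas and of the comparison principle are written out in full in the appendix.

\medskip
\noindent\textbf{Notation:}
Norms are Euclidean, and $\bar\R=[-\infty,\infty]$ carries the order topology.
Points of space-time are written $z=(x,t)$, with decorations inherited, so that $z_0=(x_0,t_0)$.
We use $\max_N q$ for the maximum of a function $q$ over a non-empty compact set $N$, and likewise for minima.

\section{Setup and Background}\label{sec:setup}
\subsection{Dynamics}
The setting is that of \cite{gra}.
The state evolves according to
\begin{equation}\label{eq:dynamics}
\dot\sx(t)=f(\sx(t),\su(t),\sd(t),t)
\end{equation}
for a map $f:\Rn\times\cU\times\cD\times\R\to\Rn$.
Two assumptions are in force throughout.

\begin{assumption}\label{as:compact}
The control set $\cU\subset\R^{p_1}$ and the disturbance set $\cD\subset\R^{p_2}$ are non-empty and compact.
\end{assumption}

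\begin{assumption}\label{as:regular}
The map $f$ is continuous in $(x,u,d)$ and measurable in $t$.
It satisfies $\|f(x,u,d,t)\|\le K(1+\|x\|)$ for a constant $K>0$.
On each compact subset of $\Rn$, it is Lipschitz in $x$, uniformly in $(u,d,t)$.
\end{assumption}

\subsection{Signals and trajectories}
Let $\sU$ and $\sD$ consist of the measurable maps from $\R$ into $\cU$ and $\cD$, respectively.
For $\su\in\sU$ and $\sd\in\sD$, equation \eqref{eq:dynamics} has exactly one locally absolutely continuous solution $\sx_{x,t}^{\su,\sd}:\R\to\Rn$ that passes through $x$ at time $t$ \cite[Theorem 1.2.1]{friedman}.
Gr\"onwall's inequality gives, for $\tau\ge t$,
\begin{equation}\label{eq:gronwall}
\|\sx_{x,t}^{\su,\sd}(\tau)-x\|\le(1+\|x\|)\big(e^{K(\tau-t)}-1\big).
\end{equation}

We say that a set $N\subset\Rn\times\R$ \textbf{traps} $z=(x,t)$ \textbf{until} $s\ge t$ if $(\sx_{x,t}^{\su,\sd}(\tau),\tau)\in N$ for all $\tau\in[t,s]$, $\su\in\sU$, and $\sd\in\sD$.
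The next two facts are immediate from \eqref{eq:gronwall}, and they are the only estimates on trajectories that we need.

\begin{observation}\label{obs:trap}
~
\begin{itemize}
\item[(\textit{i})] Given $T\in\R$ and a bounded subset of $\Rn\times(-\infty,T]$, some compact set traps all of its points until $T$.
\item[(\textit{ii})] Given a neighborhood $N$ of $z_0$, there is an $h>0$ such that $N$ traps every $z$ with $\|z-z_0\|<h$ until $t_0+h$.
\end{itemize}
\end{observation}

\subsection{Differential games and value functions}
\begin{definition}[Non-anticipativity]
A map $\delta:\sU\to\sD$ is \textbf{non-anticipative} if, for every $\tau\in\R$, controls that agree a.e.\ on $(-\infty,\tau]$ have images that agree a.e.\ on $(-\infty,\tau]$.
These maps form the set $\Delta$ of disturbance strategies.
\end{definition}

A performance functional $J$ assigns a score $J(\sx,t)$ to a continuous path $\sx:\R\to\Rn$ and a starting time $t$.
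The controller maximizes the score, and the value function is
\begin{equation}\label{eq:value}
V(x,t):=\inf_{\delta\in\Delta}\sup_{\su\in\sU}J\big(\sx_{x,t}^{\su,\delta(\su)},t\big).
\end{equation}

\section{The generalized reach-avoid task}\label{sec:gra}
\subsection{The GRA performance functional}
\begin{definition}[{\cite{gra}}]
A \textbf{GRA instance} $(r,q,\ell;T)$ consists of a time $T\in\R$ and three continuous functions: a target function $r:\Rn\times\R\to[-\infty,\infty)$, a constraint function $q:\Rn\times\R\to(-\infty,\infty]$, and a terminal function $\ell:\Rn\to\R$.
\end{definition}

We fix such an instance for the rest of the paper.
Along a path $\sx$, abbreviate
$$r_\sigma:=r(\sx(\sigma),\sigma),\qquad q_{[t,\sigma]}:=\min_{\tau\in[t,\sigma]}q(\sx(\tau),\tau).$$
From now on, $J$ is the GRA performance functional, defined for $t\le T$ by
\begin{align}\label{eq:J}
J(\sx,t):=\max\Big\{&\max_{\sigma\in[t,T]}\min\{r_\sigma,q_{[t,\sigma]}\},\nonumber\\
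&\min\{\ell(\sx(T)),q_{[t,T]}\}\Big\},
\end{align}
and $V$ is its value function \eqref{eq:value}.
Note that $J(\sx,t)$ is real and depends on $\sx$ only through its restriction to $[t,T]$.

\subsection{Relationship with the clamp}
Define the \textbf{clamp} $\Pi:\bar\R^3\to\bar\R$ by
$$\Pi(a,b,c):=\min\{a,\max\{b,c\}\}.$$

\begin{observation}\label{obs:clamp}
The clamp is continuous, and non-decreasing in each argument.
Its sign depends only on the signs of its arguments.
In addition, $\Pi(a,b,\Pi(a,b,c))=\Pi(a,b,c)$, and subtracting a real number from all three arguments subtracts it from $\Pi$.
\end{observation}

At the final time, \eqref{eq:J} reduces to $J(\sx,T)=g(\sx(T))$, where
$$g(x):=\Pi\big(q(x,T),r(x,T),\ell(x)\big)$$
is continuous and real-valued.
For earlier times, we freeze the obstacles at their extreme values on a non-empty compact set $N\subset\Rn\times\R$:
\begin{align*}
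\Pi_N^+(c)&:=\Pi\big(\max\nolimits_N q,\ \max\nolimits_N r,\ c\big),\\
\Pi_N^-(c)&:=\Pi\big(\min\nolimits_N q,\ \min\nolimits_N r,\ c\big).
\end{align*}
Because $q>-\infty$ and $r<\infty$, these are continuous, non-decreasing maps from $\R$ to $\R$.

\begin{lemma}\label{lem:path}
Let $t\le s\le T$, and let $N$ be a compact set containing $(\sx(\tau),\tau)$ for every $\tau\in[t,s]$.
Then
$$\Pi_N^-\big(J(\sx,s)\big)\le J(\sx,t)\le\Pi_N^+\big(J(\sx,s)\big).$$
\end{lemma}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

\begin{remark}
The value of a maximum of two functionals can exceed the maximum of their values \cite[Counter-Example 1]{gra}.
Thus $q$ and $r$ cannot be taken out of the game as they stand.
Once they are frozen, however, they act through a fixed continuous, non-decreasing map, and such a map commutes with $\inf$ and $\sup$.
This is the purpose of Lemma \ref{lem:path}, after which \eqref{eq:J} is not needed again.
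\end{remark}

\section{Properties of the GRA value function}\label{sec:results}
\subsection{Basic properties}
Applying Lemma \ref{lem:path} with $s=T$ controls the size of $V$ and its behavior at the final time.

\begin{lemma}\label{lem:terminal}
The function $V$ is bounded on bounded subsets of $\Rn\times(-\infty,T]$.
For each $x_0\in\Rn$, we have $V(z)\to g(x_0)$ as $z\to(x_0,T)$ within this domain.
\end{lemma}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

In place of an exact dynamic programming principle, we use two one-sided bounds.
In each, one player commits to a behavior until an intermediate time $s$.

\begin{lemma}[One-step bounds]\label{lem:step}
Let $t\le s\le T$, and let $N$ be a compact set that traps $(x,t)$ until $s$.
For every $\alpha\in\Delta$ and every $\sv\in\sU$,
\begin{align}
V(x,t)&\le\Pi_N^+\Big(\sup_{\su\in\sU}V\big(\sx_{x,t}^{\su,\alpha(\su)}(s),s\big)\Big),\label{eq:up}\\
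V(x,t)&\ge\Pi_N^-\Big(\inf_{\sd\in\sD}V\big(\sx_{x,t}^{\sv,\sd}(s),s\big)\Big).\label{eq:down}
\end{align}
\end{lemma}
\begin{proof}
We splice strategies at time $s$, as in \cite{evans}, and apply Lemma \ref{lem:path}.
See Appendix \ref{app:basic}.
\end{proof}

\subsection{Background on viscosity solutions}
Fix $S<T$, put $Z:=\Rn\times(S,T]$, and let $H:Z\times\Rn\to\R$ be continuous.
In terms of the clamp, the HJ-TVP of \cite{gra} reads
\begin{equation}\label{eq:tvp}\tag{GRA-TVP}
\begin{gathered}
-\Pi\big(q-v,\ r-v,\ \partial_tv+H(z,\nabla_xv)\big)=0\\
\text{in }\Rn\times(S,T),\qquad v(\cdot,T)=g.
\end{gathered}
\end{equation}

\begin{definition}\label{def:visc}
An upper semi-continuous $v:Z\to\R$ is a \textbf{viscosity sub-solution} of \eqref{eq:tvp} if $v(\cdot,T)\le g$ and
\begin{align}\label{eq:visc}
\Pi\big(&q(z_0)-v(z_0),\ r(z_0)-v(z_0),\nonumber\\
&\partial_t\varphi(z_0)+H(z_0,\nabla_x\varphi(z_0))\big)\ge0
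\end{align}
whenever $\varphi\in C^1(\Rn\times(S,T))$ and $v-\varphi$ has a local maximum at $z_0\in\Rn\times(S,T)$.
A lower semi-continuous $v:Z\to\R$ is a \textbf{viscosity super-solution} if $v(\cdot,T)\ge g$ and the reverse of \eqref{eq:visc} holds at every such local minimum.
A \textbf{viscosity solution} is a function that is both.
\end{definition}

A test function need only be defined and $C^1$ near $z_0$, since it can be multiplied by a cutoff.
We will test the envelopes of $V$ on $Z$,
$$V^*(z):=\inf_{\ep>0}\,\sup\{V(z')\mid z'\in Z,\ \|z'-z\|<\ep\}$$
and $V_*:=-(-V)^*$.
They are upper and lower semi-continuous, respectively, and $V_*\le V\le V^*$.

\subsection{Characterization of the GRA value function}
We begin with uniqueness, which does not require $H$ to come from a game.

\begin{theorem}[Comparison principle; {\cite[Theorem 2]{gra}}]\label{thm:comparison}
Let $(r,q,\ell;T)$ be a GRA instance, let $S<T$, and let $H:Z\times\Rn\to\R$ be continuous.
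Suppose that, for all $t\in(S,T)$ and $\lambda,\mu\in\Rn$,
\begin{itemize}
\item[(\textit{i})] $|H(x,t,\lambda)-H(x,t,\mu)|\le K(1+\|x\|)\|\lambda-\mu\|$ for all $x\in\Rn$, where $K>0$ is a constant;
\item[(\textit{ii})] $|H(x,t,\lambda)-H(y,t,\lambda)|\le M\|x-y\|(1+\|\lambda\|)$ for all $x,y$ in any compact $\cK\subset\Rn$, where $M>0$ depends only on $\cK$.
\end{itemize}
Then every viscosity sub-solution $v_-$ and every viscosity super-solution $v_+$ of \eqref{eq:tvp} satisfy $v_-\le v_+$.
\end{theorem}
\begin{proof}
We double the variables on a compact region with a logarithmic boundary, which can be made to contain any given point of $Z$.
A single barrier on this region keeps the maximizers away from infinity, keeps them away from $t=S$, and makes the differential inequality strict.
An exponential weight on the penalty cancels the term in (\textit{ii}) that involves $\lambda$.
See Appendix \ref{app:comparison}.
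\end{proof}

We next turn to the Hamiltonian of the game,
\begin{equation}\label{eq:H}
H(x,t,\lambda):=\max_{u\in\cU}\min_{d\in\cD}\lambda\cdot f(x,u,d,t).
\end{equation}

\begin{lemma}\label{lem:envelopes}
Suppose $f$ is continuous on $\Rn\times\cU\times\cD\times(S,T]$, and let $H$ be given by \eqref{eq:H}.
Then $V^*$ is a viscosity sub-solution and $V_*$ is a viscosity super-solution of \eqref{eq:tvp}.
\end{lemma}
\begin{proof}
We insert a test function into Lemma \ref{lem:step} and shrink $N$ to a point.
See Appendix \ref{app:envelopes}.
\end{proof}

\begin{theorem}[HJ-TVP for the GRA value; {\cite[Theorem 3]{gra}}]\label{thm:main}
Let Assumptions \ref{as:compact} and \ref{as:regular} hold, let $(r,q,\ell;T)$ be a GRA instance, and let $S<T$.
Suppose $f$ is continuous on $\Rn\times\cU\times\cD\times(S,T]$, and let $H$ be given by \eqref{eq:H}.
Then the restriction of $V$ to $\Rn\times(S,T]$ is continuous and is the unique viscosity solution of \eqref{eq:tvp}.
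\end{theorem}
\begin{proof}
Since $\cU$ and $\cD$ are compact, $H$ is continuous.
The growth and Lipschitz bounds in Assumption \ref{as:regular} give (\textit{i}) and (\textit{ii}) of Theorem \ref{thm:comparison}.
That theorem and Lemma \ref{lem:envelopes} yield $V^*\le V_*$.
Hence $V=V^*=V_*$ on $Z$, so $V$ is a continuous viscosity solution.
If $v$ is any viscosity solution, then Theorem \ref{thm:comparison} gives both $v\le V$ and $V\le v$.
\end{proof}

Because $r=-\infty$ and $q=\infty$ are allowed, this also covers the terminal-set, reach, avoid, constrained terminal-set, and reach-avoid tasks, through the substitutions in \cite[Observation 2]{gra}.

\subsection{Relationship with the earlier proof}
Table \ref{tab:compare} lists the ingredients of the proof in \cite{gra} and what becomes of them here.
On the existence side, the terminal function enters only through Lemma \ref{lem:terminal}, so there is no reason to pass through reach-avoid tasks.
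On the uniqueness side, the cone argument has to track the maximizers through two nested limits and show that the penalty terms vanish.
In our argument, the penalty terms need only stay bounded.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.53\linewidth}p{0.35\linewidth}}
\toprule
Ingredient in \cite{gra} & In this work\\
\midrule
Continuity of $J$ and $V$, using Arzel\`a-Ascoli (Lemmas 1 and 3) & Not needed; continuity of $V$ is a conclusion\\
\midrule
The reach-avoid theorem of \cite{fisac}, quoted & Replaced by Lemmas \ref{lem:path}--\ref{lem:envelopes}\\
\midrule
Two approximations, and stability of viscosity solutions (Lemmas 7 and 9, proof of Theorem 3) & Not needed\\
\midrule
Reduction to bounded data (Lemma 8) & Not needed\\
\midrule
A priori obstacle bounds (Lemma 5) & Not needed\\
\midrule
Comparison on cones (Lemma 6), then induction over time & One barrier and one limit\\
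\bottomrule
\end{tabular}
\caption{The two proofs side by side. Numbers in the left column refer to \cite{gra}.}
\label{tab:compare}
\end{table}

\section{Scope and Limitations}
We have kept the hypotheses of \cite{gra} and have not weakened them.
In particular, the horizon is finite, and Theorem \ref{thm:main} requires $f$ to be continuous in time on $(S,T]$.
The argument gives no modulus of continuity for $V$.
The value decomposition theorem \cite[Theorem 1]{gra} is a separate result, which we neither use nor reprove.

\section{Conclusion}
The viscosity characterization of the GRA value function rests on three facts.
Along a path, the target and constraint act as a clamp.
A clamp with frozen thresholds passes through the game.
Finally, one barrier suffices to compare sub-solutions with super-solutions of arbitrary growth.
Together, these facts give existence, uniqueness, and continuity directly from the definitions.

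\appendices
\section{Proofs of the basic lemmas}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:path}]
For $\sigma\in[s,T]$ we have $q_{[t,\sigma]}=\min\{q_{[t,s]},q_{[s,\sigma]}\}$.
Splitting the maximum over $\sigma$ in \eqref{eq:J} at $s$ therefore gives, with $c:=J(\sx,s)$,
$$J(\sx,t)=\max\Big\{\max_{\sigma\in[t,s]}\min\{r_\sigma,q_{[t,\sigma]}\},\ \min\{c,q_{[t,s]}\}\Big\}.$$
Hold $c$ fixed, and replace the displayed values of $q$ and $r$ by $a=\max_Nq$ and $b=\max_Nr$.
This cannot decrease the right-hand side, and turns it into
$$\max\{\min\{b,a\},\min\{c,a\}\}=\Pi(a,b,c)=\Pi_N^+(c).$$
Using the minima over $N$ instead gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:terminal}]
If a compact set $N$ traps $z$ until $T$, then Lemma \ref{lem:path} with $s=T$ gives
$$\Pi_N^-\Big(\min_{(y,\tau)\in N}g(y)\Big)\le V(z)\le\Pi_N^+\Big(\max_{(y,\tau)\in N}g(y)\Big).$$
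Boundedness now follows from Observation \ref{obs:trap}(\textit{i}).
If $N$ is a closed ball centered at $(x_0,T)$, these bounds hold for all $z$ near the center with $t\le T$, by Observation \ref{obs:trap}(\textit{ii}).
As the radius shrinks, both bounds tend to $\Pi(q(x_0,T),r(x_0,T),g(x_0))$, which equals $g(x_0)$ by Observation \ref{obs:clamp}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
For two signals $\mathrm a$ and $\mathrm b$, let $\mathrm a\oplus\mathrm b$ equal $\mathrm a$ on $(-\infty,s]$ and $\mathrm b$ on $(s,\infty)$.
The supremum in \eqref{eq:up} and the infimum in \eqref{eq:down} are finite by Lemma \ref{lem:terminal}.

($\le$) Put $y(\su):=\sx_{x,t}^{\su,\alpha(\su)}(s)$, and let $c>\sup_\su V(y(\su),s)$ be real.
For each $y$ with $V(y,s)<c$, pick $\beta_y\in\Delta$ such that $J(\sx_{y,s}^{\su,\beta_y(\su)},s)\le c$ for all $\su$.
Define
$$\delta(\su):=\alpha(\su)\oplus\beta_{y(\su)}(\su).$$
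Controls that agree a.e.\ up to time $s$ give the same $y(\su)$, so $\delta$ inherits non-anticipativity from $\alpha$ and the $\beta_y$.
From time $s$ on, the path $\sx=\sx_{x,t}^{\su,\delta(\su)}$ coincides with $\sx_{y,s}^{\su,\beta_y(\su)}$ for $y=y(\su)$.
Thus $J(\sx,s)\le c$, and Lemma \ref{lem:path} gives $J(\sx,t)\le\Pi_N^+(c)$ for every $\su$.
Hence $V(x,t)\le\Pi_N^+(c)$, and letting $c$ decrease proves \eqref{eq:up}.

($\ge$) Fix $\delta\in\Delta$.
Put $y:=\sx_{x,t}^{\sv,\delta(\sv)}(s)$ and $\beta(\su):=\delta(\sv\oplus\su)$.
Since $\delta$ is non-anticipative, $\beta\in\Delta$, and $\beta(\su)=\delta(\sv)$ a.e.\ up to time $s$.
The path from $(x,t)$ under the control $\sv\oplus\su$ and the strategy $\delta$ therefore passes through $(y,s)$, and then follows $\sx_{y,s}^{\su,\beta(\su)}$.
By Lemma \ref{lem:path}, and because $\Pi_N^-$ is continuous and non-decreasing,
\begin{align*}
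\sup_{\su}J\big(\sx_{x,t}^{\su,\delta(\su)},t\big)
&\ge\Pi_N^-\Big(\sup_\su J\big(\sx_{y,s}^{\su,\beta(\su)},s\big)\Big)\\
&\ge\Pi_N^-\big(V(y,s)\big).
\end{align*}
The last term is at least the right-hand side of \eqref{eq:down}, as one sees by taking $\sd=\delta(\sv)$.
Since $\delta$ was arbitrary, \eqref{eq:down} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:comparison}}\label{app:comparison}

\begin{proof}
Suppose that $v_-(\bar z)>v_+(\bar z)$ at some $\bar z\in Z$.

(Step 1) We construct the barrier.
Fix $S'\in(S,\bar t\,)$, and let
$$\rho(z):=t-S'-\nu\log(1+\|x\|^2),$$
where $0<\nu\le1/(6K)$ is small enough that $\rho(\bar z)>0$.
The set $\cC:=\{z\mid t\le T,\ \rho(z)\ge0\}$ is a compact subset of $\Rn\times[S',T]$.
Define $B:=\eta/\rho$ on $\cC$, with $B=\infty$ where $\rho=0$, taking $\eta>0$ small enough that
$$\theta:=v_-(\bar z)-v_+(\bar z)-B(\bar z)>0.$$
We have $\partial_t\rho=1$, $K(1+\|x\|)\|\nabla_x\rho\|\le3K\nu\le\frac12$, and $\rho\le T-S$ on $\cC$.
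Hence, at points of $\cC$ where $\rho>0$,
\begin{equation}\label{eq:barrier}
\partial_tB+K(1+\|x\|)\|\nabla_xB\|\le-\frac{\eta}{2\rho^2}\le-2\gamma,
\end{equation}
where $\gamma:=\eta/(4(T-S)^2)$.

(Step 2) We double the variables, writing $z=(x,t)$ and $z'=(y,s)$.
Let $M$ be the constant in (\textit{ii}) for the projection $\cK$ of $\cC$ onto $\Rn$, and let $A:=\max_\cC v_--\min_\cC v_+$, which is finite by semi-continuity.
For each integer $k\ge1$, the vector $\lambda:=2ke^{-2Mt}(x-y)$ is bounded as $(z,z')$ ranges over $\cC^2$.
Since $H$ is uniformly continuous on compact sets, we can choose $m_k\ge k$ such that, on $\cC^2$,
\begin{equation}\label{eq:time}
m_k(t-s)^2\le A\ \Rightarrow\ |H(y,t,\lambda)-H(y,s,\lambda)|\le\gamma.
\end{equation}
Set
$$\Psi_k(z,z'):=B(z)+ke^{-2Mt}\|x-y\|^2+m_k(t-s)^2.$$
The upper semi-continuous function $v_-(z)-v_+(z')-\Psi_k(z,z')$ attains its maximum over $\cC^2$ at some $(z_k,z_k')$.
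Its value at $(\bar z,\bar z)$ is $\theta$, so
\begin{equation}\label{eq:gap}
\theta+\Psi_k(z_k,z_k')\le v_-(z_k)-v_+(z_k')\le A.
\end{equation}
Each of the three non-negative terms of $\Psi_k(z_k,z_k')$ is therefore at most $A$.
It follows that $\rho(z_k)\ge\eta/A$ and $z_k-z_k'\to0$.

Pass to a subsequence along which $z_k$ and $z_k'$ converge to a point $z_*$.
Then $\rho(z_*)>0$.
By \eqref{eq:gap} and semi-continuity, $v_-(z_*)-v_+(z_*)\ge\theta$, so the terminal conditions force $t_*<T$.
Thus $z_k$ and $z_k'$ are interior points of $\cC$ for large $k$.

(Step 3) We apply Definition \ref{def:visc}.
For large $k$, the function $\Psi_k(\cdot,z_k')$ is a test function for $v_-$ at $z_k$, and $-\Psi_k(z_k,\cdot)$ is one for $v_+$ at $z_k'$.
Hence
\begin{equation}\label{eq:two}
\begin{aligned}
\Pi\big((q-v_-)(z_k),\ (r-v_-)(z_k),\ p_k\big)&\ge0,\\
\Pi\big((q-v_+)(z_k'),\ (r-v_+)(z_k'),\ p_k'\big)&\le0,
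\end{aligned}
\end{equation}
where, with everything evaluated at $(z,z')=(z_k,z_k')$,
\begin{align*}
p_k&=\partial_tB-M\|x-y\|\|\lambda\|+2m_k(t-s)\\
&\qquad+H(x,t,\lambda+\nabla_xB),\\
p_k'&=2m_k(t-s)+H(y,s,\lambda).
\end{align*}
The term $-M\|x-y\|\|\lambda\|$ comes from differentiating the weight $e^{-2Mt}$.
By (\textit{i}), (\textit{ii}), and \eqref{eq:time},
\begin{align*}
&H(x,t,\lambda+\nabla_xB)-H(y,s,\lambda)\\
&\quad\le K(1+\|x\|)\|\nabla_xB\|+M\|x-y\|(1+\|\lambda\|)+\gamma.
\end{align*}
The terms in $\|\lambda\|$ cancel, and \eqref{eq:barrier} leaves
$$p_k-p_k'\le M\|x_k-y_k\|-\gamma.$$
In particular, $p_k<p_k'$ for large $k$.

(Step 4) We show that an obstacle separates $v_-$ from $v_+$, which is impossible.
For large $k$, we claim that
\begin{equation}\label{eq:separate}
v_-(z_k)\le\omega(z_k)\quad\text{and}\quad\omega(z_k')\le v_+(z_k')
\end{equation}
for $\omega=q$ or for $\omega=r$.
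The first line of \eqref{eq:two} gives $v_-(z_k)\le q(z_k)$, so $\omega=q$ works unless $q(z_k')>v_+(z_k')$.
In that case, the second line gives $r(z_k')\le v_+(z_k')$ and $p_k'\le0$.
Then $p_k<0$, so the first line gives $v_-(z_k)\le r(z_k)$, and $\omega=r$ works.

Along a subsequence, $\omega$ is fixed, and by \eqref{eq:gap} and \eqref{eq:separate},
$$\omega(z_k')\le v_+(z_k')\le v_-(z_k)-\theta\le\omega(z_k)-\theta.$$
The two middle terms lie between $\min_\cC v_+$ and $\max_\cC v_-$.
Continuity of $\omega$ thus gives $\omega(z_*)\le c\le\omega(z_*)-\theta$ for some real $c$.
This is a contradiction, whether or not $\omega(z_*)$ is finite.
\end{proof}

\section{Proof of Lemma \ref{lem:envelopes}}\label{app:envelopes}

\begin{proof}
By Lemma \ref{lem:terminal}, $V^*$ and $V_*$ are real-valued and equal $g$ at time $T$.
It remains to check the viscosity inequalities.
Fix $z_0\in\Rn\times(S,T)$ and $\varphi\in C^1(\Rn\times(S,T))$, and put $a:=\varphi(z_0)$,
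\begin{align*}
G(z,u,d)&:=\partial_t\varphi(z)+\nabla_x\varphi(z)\cdot f(x,u,d,t),\\
p&:=\max_{u\in\cU}\min_{d\in\cD}G(z_0,u,d).
\end{align*}
Then $p=\partial_t\varphi(z_0)+H(z_0,\nabla_x\varphi(z_0))$.

Given $\ep>0$, let $N\subset\Rn\times(S,T)$ be a closed ball centered at $z_0$, of radius at most $\ep$, so small that $|G(z,u,d)-G(z_0,u,d)|\le\ep$ on $N\times\cU\times\cD$.
Take $h$ from Observation \ref{obs:trap}(\textit{ii}), and set $s:=t_0+h$.
Whenever $\|z-z_0\|<h$, every path $\sx=\sx_{x,t}^{\su,\sd}$ has its graph over $[t,s]$ in $N$ (so $s<T$), and the chain rule gives
\begin{align}\label{eq:chain}
\Big|\varphi(\sx(s),s)-\varphi(z)-\int_t^sG(z_0,\su(\tau),\sd(\tau))\,d\tau\Big|&\nonumber\\
\le(s-t)\ep&.
\end{align}

(Sub-solution) Suppose $V^*-\varphi$ has a local maximum at $z_0$.
After adding a constant to $\varphi$, we may assume that $V^*(z_0)=a$, and we may take $N$ small enough that $V\le\varphi$ on $N$.
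Fix a dense sequence in $\cD$.
For $u\in\cU$, let $\kappa(u)$ be its first term $d$ with $G(z_0,u,d)<p+\ep$.
Such a term exists by the definition of $p$.
Each of these conditions is open in $u$, so $\kappa$ is Borel, and $\alpha(\su):=\kappa\circ\su$ defines an element of $\Delta$.
By \eqref{eq:up} and \eqref{eq:chain},
$$V(z)\le\Pi_N^+\big(\varphi(z)+(s-t)(p+2\ep)\big)$$
for all $z$ near $z_0$.
The right-hand side is continuous in $z$, so $a=V^*(z_0)\le\Pi_N^+(a+h(p+2\ep))$.
By Observation \ref{obs:clamp}, we may subtract $a$ and then discard the positive factor $h$, which gives
$$0\le\Pi\big(\max\nolimits_Nq-a,\ \max\nolimits_Nr-a,\ p+2\ep\big).$$
Letting $\ep\to0$ proves \eqref{eq:visc} for $V^*$.

(Super-solution) Suppose $V_*-\varphi$ has a local minimum at $z_0$.
We may now assume that $V_*(z_0)=a$ and that $V\ge\varphi$ on $N$.
Choose $u_0\in\cU$ with $G(z_0,u_0,d)\ge p$ for all $d\in\cD$.
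By \eqref{eq:down} with $\sv\equiv u_0$, and by \eqref{eq:chain},
$$V(z)\ge\Pi_N^-\big(\varphi(z)+(s-t)(p-\ep)\big)$$
for all $z$ near $z_0$.
Hence $a=V_*(z_0)\ge\Pi_N^-(a+h(p-\ep))$, and as before,
$$0\ge\Pi\big(\min\nolimits_Nq-a,\ \min\nolimits_Nr-a,\ p-\ep\big).$$
Letting $\ep\to0$ proves the reverse of \eqref{eq:visc} for $V_*$.
\end{proof}

\end{document}
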